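# Identifiability of the null proportion in mixture models with several skew-normal scale mixture alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oh and McLachlan (2026) model gene-level $z$-scores by a standard normal null and a skew-normal scale mixture whose scale distribution is unspecified above a floor $\ell$. They assume that the null density is linearly independent of the alternatives. We ask when this is true if several up- and down-regulated components are allowed, and give an exact answer for almost all locations $\mu_j$ and skewness parameters $\lambda_j$. The null proportion fails to be identifiable if and only if at least three components satisfy $1+\lambda_j^2>\ell^2$ and their locations do not all have the same sign. It can therefore fail when every non-null scale is far larger than the null scale. With one up-regulated and one down-regulated component, all parameters are identifiable. With three components on one side, the null proportion is identifiable, but the same density can assign almost all or almost none of the non-null genes to a given component.

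***Keywords:*** Identifiability, Local false discovery rate, Null proportion, Semiparametric mixture models, Skew-normal scale mixtures

## 1 Introduction

Empirical Bayes analyses of differential expression describe the $z$-scores of genes by a mixture of a null and an alternative density (Efron et al., 2001; McLachlan et al., 2006). Let $p$ be the marginal density, $\phi$ the standard normal density and $\pi_0$ the null proportion. Genes are selected through the local false discovery rate (FDR), $\pi_0\phi(z)/p(z)$. The data determine only $p$, so the model for the alternative must be restrictive enough to determine $\pi_0$.

Oh and McLachlan (2026) take the alternative to be a skew-normal scale mixture (SNSM) with location $\mu>0$, skewness $\lambda\ge0$ and an unspecified scale distribution on $[\ell,\infty)$. Their Remark 2 allows the signs to be reversed. Their identifiability theorem rests on a linear independence condition, Assumption (A1). That condition cannot hold literally, because an SNSM density is linear in its scale distribution. What their proof uses is that $\phi$ is not a linear combination of alternatives.

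When signed $z$-scores are analysed, both directions of regulation occur, possibly in several groups. This leads to the question studied here: which collections of SNSM classes can reproduce the null density?

For normal kernels, $\pi_0$ is protected if the non-null means lie on one side of zero, or if the non-null variances exceed one. We show that the second safeguard is lost under skewness. Three SNSM classes in general position, located on both sides of zero, reproduce $\phi$ exactly whenever $\ell^2<1+\lambda_j^2$ for each of them. The number three, the sign condition and the threshold are all sharp.

Section 2 recalls the SNSM family and related work. Section 3 states the results and describes the construction behind them. Section 4 gives examples, Section 5 discusses limitations, and the appendices contain the proofs.

## 2 Literature Review

### 2.1 Skew-Normal Scale Mixtures

The SNSM density (Azzalini, 1985; Branco and Dey, 2001) is
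$$
f_{\rm SNSM}(z;\mu,\lambda,G)=\int\frac2\sigma\,\phi\Big(\frac{z-\mu}\sigma\Big)\Phi\Big(\lambda\frac{z-\mu}\sigma\Big)\,dG(\sigma).
$$
We use the same formula for a finite signed measure $\nu$ in place of $G$. Throughout,
$$
v=\sigma^2,\qquad w=t^2/2,\qquad \alpha=\arctan\lambda,\qquad q=\cos^2\alpha=(1+\lambda^2)^{-1}.
$$
The skew-normal characteristic function at location zero is
$$
e^{-vw}\Big\{1+i\sqrt{2/\pi}\int_0^{\sigma t\sin\alpha}e^{x^2/2}\,dx\Big\}.\tag{1}
$$
In calculations we regard mixing measures as measures in $v$. For measures or functions on $(0,\infty)$, put
$$
\hat f(w)=\int e^{-vw}f(dv),\qquad [f,g]=\hat f(w)+it\,\widehat{\sqrt v\,g}(w),\qquad \tau(f)=\inf\operatorname{supp}f,
$$
with $\tau(0)=\infty$. Let $\nu^\theta$ be the image of $\nu$ under $v\mapsto v\cos^2\theta$. Substituting $x=\sigma t\sin\theta$ in (1) shows that $f_{\rm SNSM}(\cdot;\mu,\lambda,\nu)$ has Fourier transform
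$$
e^{i\mu t}[\nu,K_\lambda\nu],\qquad K_\lambda\nu=\sqrt{2/\pi}\int_0^\alpha\nu^\theta\,d\theta.\tag{2}
$$

### 2.2 Identifiability of the Null Proportion

Bordes et al. (2006) treat one symmetric alternative, and Jain et al. (2018) treat two-component parametric skew-normal mixtures. For normal location-scale mixtures, Jin and Cai (2007) identify the null when the non-null variances are elevated. Jin et al. (2009) do so when the means are elevated, by evaluating the characteristic function on a diagonal ray of the complex plane. The first step of our necessity proof combines these two arguments. Oh et al. (2026) identify finite mixtures of Gaussian scale mixtures under an asymptotic ordering assumption on their characteristic functions.

### 2.3 Cancellation in Infinite Mixtures

The closest work on failure of identifiability is that of Nguyen and Nguyen (2026). They describe the signed Gaussian location-scale mixtures with compact parameter support that vanish identically, and their examples include a support with three branches. Their analysis uses the heat equation. Le et al. (2026) obtain non-identifiability for other kernels from differential equations on open parameter sets.

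Neither approach covers the present problem. Our parameters lie on finitely many half-lines, and the analogue of the heat equation for the skew-normal kernel involves a derivative in $\lambda$ (Ho and Nguyen, 2015), which we hold fixed.

For symmetric components, reproducing $\phi$ amounts to controlling the heat equation from one interior point. Dolecki (1973) showed that this depends on a Diophantine condition. Our Lemma 2 is a form of his result, proved by the method of Fattorini and Russell (1971). The new work lies in passing to skewed components.

## 3 Proposed Criterion

### 3.1 Model Setup

Fix $\ell>0$ and consider
$$
p(z)=\pi_0\,\phi(z)+\sum_{j=1}^k\pi_j\,f_{\rm SNSM}(z;\mu_j,\lambda_j,G_j),\tag{3}
$$
where the weights are nonnegative and sum to one, and each $G_j$ is an unspecified distribution of $\sigma$ on $[\ell,\infty)$. For given $(\mu_j,\lambda_j)$, the null proportion fails to be identifiable exactly when
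$$
\phi=\sum_{j=1}^k f_{\rm SNSM}(\cdot;\mu_j,\lambda_j,\nu_j)\tag{4}
$$
for some finite signed measures $\nu_j$ on $\{\sigma\ge\ell\}$. Indeed, subtracting two representations with different $\pi_0$ gives (4). Conversely, moving the negative parts in (4) to the left and normalizing gives one density with both a positive and a zero null proportion.

Call component $j$ **active** if $1+\lambda_j^2>\ell^2$. The short tail of a skew-normal kernel has the exponential rate of a normal density with variance $q\sigma^2$. An active class thus contains kernels whose short tail decays faster than the null.

**Assumptions.**

- **(B1)** The $\mu_j$ are distinct and nonzero, the $|\lambda_j|$ are distinct and nonzero, and $1+\lambda_j^2\ne\ell^2$.
- **(B2)** For any three locations $a<a'<b$, the ratio $\vartheta=(a'-a)/(b-a)$ is irrational and $n^{-2}\log|\sin(n\pi\vartheta)|\to0$.
- **(B3)** No three of the functions $M_j(s)=\int_0^{\alpha_j}\cos^s\theta\,d\theta$ agree at a point $s\in\mathbb C$.

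**Theorem 1.** *Let $(\mu_j,\lambda_j)_{j\le k}$ be given and satisfy (B1)–(B3). The null proportion in (3) fails to be identifiable if and only if at least three components are active and the active locations include both signs.*

*In that case, (4) can be solved using any three active components whose locations include both signs. The measures $\nu_j$ can be taken to have continuous densities that are $O(\sigma^{-r})$ for every $r$.*

*Proof.* See Appendix B. ∎

**Remark 1.** The assumptions hold for Lebesgue-almost all parameters. Assumption (B2) holds for every irrational $\vartheta$ that is not a Liouville number. For (B3), fix $\lambda_1\ne\lambda_2$. The entire function $M_1-M_2$ is nonzero at $s=0$, so it has countably many zeros. At each zero, $M_3(s)$ has a nonvanishing derivative in $\lambda_3$, so only countably many values of $\lambda_3$ are excluded. Appendix A.1 also shows that a triple satisfying (B1) satisfies (B3) whenever its two skewness parameters of largest modulus have the same sign.

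The failure occurs at familiar densities.

**Corollary 1.** *Suppose that three components as in the last part of Theorem 1 have positive weights, and scale densities bounded below by $c\sigma^{-r}$ on $[\ell,\infty)$ for some $c,r>0$. Then $p$ has a representation (3), with the same $(\mu_j,\lambda_j)$, for every null proportion in a neighbourhood of $\pi_0$ in $[0,1]$.*

*Proof.* Replace $\pi_0$ by $\pi_0+\epsilon$ and $\pi_jG_j$ by $\pi_jG_j-\epsilon\nu_j$. These measures are nonnegative for small $|\epsilon|$, and (4) shows that $p$ is unchanged. ∎

This covers skew-slash components with scale $\ell$. It also covers skew-$t$ components in the model without a floor.

The next result shows that one component in each direction causes no ambiguity. Here the locations and skewness parameters are unknown, and (B1)–(B3) are not required.

**Theorem 2.** *Consider (3) with $k=2$, $\pi_1,\pi_2>0$, $\mu_1<0<\mu_2$ and $\lambda_1\le0\le\lambda_2$. Within this model, $p$ determines $\pi_0$ and $(\pi_j,\mu_j,\lambda_j,G_j)$ for $j=1,2$.*

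*Proof.* See Appendix C. ∎

With three components, neither a sign restriction nor a high floor identifies the remaining weights.

**Theorem 3.** *Let $k=3$, assume (B1)–(B3), and let $j$ be the component whose skewness lies between the other two. For every $\epsilon>0$ and $\pi_0\in[0,1)$, some density has two representations (3) with null proportion $\pi_0$, such that component $j$ carries a fraction greater than $1-\epsilon$ of the non-null mass in one and less than $\epsilon$ in the other.*

*Proof.* See Appendix D. ∎

### 3.2 Lifting–Contraction Algorithm

The operator $K_\lambda$ in (2) is a convolution in $\log v$, whereas a change of location acts as a differential operator of infinite order in $v$. The two do not commute, and we solve (4) by successive corrections at increasing scales.

Take three components, labelled so that $q_1<q_2<q_3$, and write $K_j=K_{\lambda_j}$. A **source** is a collection $R=(f_j,g_j)_{j\le3}$ of real functions in $C_c^\infty(0,\infty)$. For a source $R$ and a triple $\mathbf h$ of integrable functions, set
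$$
\langle R\rangle=\sum_je^{i\mu_jt}[f_j,g_j],\qquad \mathcal L\mathbf h=\sum_je^{i\mu_jt}[h_j,K_jh_j].
$$
Each step turns $R$ into a correction $\mathbf h$ and a new source $R'$ with
$$
\langle R\rangle=\mathcal L\mathbf h+\langle R'\rangle.\tag{5}
$$

**Lifting step.** The distinct locations are used to cancel the lowest part of $R$ exactly. The lower end $V$ of its support rises by a fixed factor, while its size may grow by a factor of order $V^{1/2}$.

**Contraction step.** At large scales the three locations are nearly indistinguishable. The distinct skewness parameters are used to reduce $R$ by a factor of order $V^{-1/2}$ without lowering its support.

One lifting and two contractions therefore move the source upward and make it smaller. Each step loses some smoothness, which we measure by the Gevrey norms
$$
\|f\|_{\kappa,r}=\sup_{m\ge0}\ \sup_{v>0}\ \frac{\kappa^{2m}v^{r+m}|f^{(m)}(v)|}{(2m)!}.
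$$
For a collection of functions we take the largest norm and the smallest $\tau$. As in schemes of Nash–Moser type, the losses in $\kappa$ can be made summable.

**Proposition 1.** *Assume (B1)–(B3). Let $0<\kappa_0\le1$ and $0<\varepsilon\le1/8$, with $1-2\varepsilon>q_3$. For every source $R$ with $\tau(R)\ge1-\varepsilon$ and $\|R\|_{\kappa_0,0}<\infty$, there is a triple $\mathbf h$ of continuous functions such that*
$$
\mathcal L\mathbf h=\langle R\rangle,\qquad \tau(\mathbf h)\ge\frac{\tau(R)-\varepsilon}{q_3},\qquad \sup_v v^r|\mathbf h(v)|\le C_r\|R\|_{\kappa_0,r+1}\quad(r\in\mathbb R).
$$
*The constants $C_r$ do not depend on $R$.*

*Proof.* See Appendix A. ∎

## 4 Examples

The results concern exact equality of densities, so we illustrate them analytically. In Cases I and III the ratio in (B2) is a quadratic irrational, and (B3) follows from Remark 1.

**Case I.** Let $(\mu_j)=(-1,1,\sqrt2)$ and $(\lambda_j)=(-4,5,6)$, so that each skewness points away from zero, as Oh and McLachlan prescribe. The null proportion is identifiable for $\ell>\sqrt{17}$ and not for $\ell<\sqrt{17}$. Requiring every non-null scale to be at least four times the null scale thus leaves the local FDR undetermined.

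**Case II.** Delete the third component of Case I. By Theorem 2, all parameters are identifiable for every $\ell>0$.

**Case III.** Let $(\mu_j)=(1,\sqrt2,2)$ and $(\lambda_j)=(4,5,6)$. The null proportion is identifiable for every $\ell$. By Theorem 3, however, there are densities for which the second component can be almost entirely exchanged for the other two.

## 5 Discussion

For almost all parameters, Theorem 1 replaces the assumption of linear independence by an explicit condition. In a two-sided model with three or more components, no scale floor protects the null proportion if skewness is unrestricted. The quantity to bound below is $\sigma^2/(1+\lambda^2)$. The model with one component in each direction needs no such restriction.

Three questions remain open. We have not classified the null set of parameters excluded by (B1)–(B3), which includes equal skewness parameters and rationally spaced locations. Our construction uses arbitrarily large scales, as the model permits, so it does not decide what happens under an upper bound on $\sigma$. Finally, we have not quantified the length of the interval of null proportions in Corollary 1.

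## Appendix A: Proof of Proposition 1

### A.1 Convolutions in $\log v$

A *Mellin operator* is a map $Tf(v)=\int\chi(y)f(ve^{-y})\,dy$ whose kernel $\chi$ is a real distribution of compact support. Mellin operators commute, and they also act on measures. The operator $v\partial_v$ has kernel $\delta'$. The operator $K_\lambda$ has kernel
$$
\operatorname{sgn}(\lambda)(2\pi)^{-1/2}e^{-y}(e^{-y}-1)^{-1/2}\,\mathbf 1_{(\log q,\,0)}(y).
$$

Say that $T$ has *edge* $q$ if its kernel is $c\,\delta_{\log q}*\delta^{(n)}*(\delta+\zeta)$. Here $c\ne0$, $n\in\mathbb Z$, negative $n$ denotes convolution powers of the Heaviside function, and $\zeta$ is a distribution supported in $[0,\infty)$ that is an integrable function near $0$.

For $\lambda\ne0$, the operator $K_\lambda$ has edge $q$, because its kernel starts with a jump. The operator $v\partial_v+c$ has edge $1$. Edges multiply under composition, and an edge $q$ is unchanged by adding a kernel supported strictly to the right of $\log q$.

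**Lemma 1.**

*(a) Let $T$ have edge $q$, and let $Q>1$. There is a Mellin operator $Z$, called a $Q$-inverse of $T$, such that $\tau(Zf)\ge\tau(f)/q$ and $\tau(f-TZf)\ge Q\tau(f)$. Moreover, $\tau(Tf)=q\tau(f)$ whenever $\tau(f)>0$.*

*(b) There are Mellin operators $X_1,X_2$ with $(K_1-K_3)X_1+(K_2-K_3)X_2=I$.*

*Proof.* (a) Write $\zeta=\zeta_1+\zeta_2$, with $\|\zeta_1\|_{L^1}<1$ and $\zeta_2$ supported away from $0$. A Neumann series inverts $\delta+\zeta_1$. A second, locally finite, Neumann series inverts $\delta+(\delta+\zeta_1)^{-1}*\zeta_2$. Hence the kernel of $T$ has a convolution inverse supported in $[-\log q,\infty)$. Cutting it off smoothly beyond $\log(Q/q)$ gives $Z$.

Clearly $\tau(Tf)\ge q\tau(f)$. The reverse inequality follows from $f=ZTf+(f-TZf)$.

(b) We use Theorem 1 of Hörmander (1967), together with the Paley–Wiener–Schwartz theorem. They show that finitely many compactly supported distributions generate the unit ideal under convolution if their Laplace transforms $F_i$ satisfy
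$$
\sum_i|F_i(s)|\ge c(1+|s|)^{-C}e^{-C|\operatorname{Re}s|}\qquad(s\in\mathbb C).\tag{6}
$$
Integrating the kernel of $K_j$ against $e^{(1+s/2)y}$ gives $\sqrt{2/\pi}\,M_j(s)$. It therefore suffices to verify (6) for the differences $M_i-M_j$, and then take real parts of the resulting kernels. On compact sets, (6) follows from (B3).

Put $u_j=-\tfrac12\log q_j$ and $\rho(u)=(e^{2u}-1)^{-1/2}$. Then $\log\rho$ is strictly convex, and
$$
M_j(s)=\operatorname{sgn}(\lambda_j)\int_0^{u_j}e^{-su}\rho(u)\,du.
$$
Two of the skewness parameters, say $\lambda_i$ and $\lambda_j$, have the same sign. Two integrations by parts give
$$
\pm s(M_i-M_j)=\rho(u_i)e^{-su_i}-\rho(u_j)e^{-su_j}+O\big(|s|^{-1}(|e^{-su_i}|+|e^{-su_j}|)\big).
$$
The main terms have equal modulus only when $\operatorname{Re}s$ is the slope of the chord of $\log\rho$ between $u_i$ and $u_j$. This proves (6) for large $|s|$ outside any given strip around that vertical line.

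If the third parameter $\lambda_l$ has the same sign, another pair has a different chord slope and covers a sufficiently narrow strip. If it has the opposite sign, then $|M_i-M_l|\sim(2\pi/|s|)^{1/2}$ in the strip, because $\rho(u)-(2u)^{-1/2}$ has bounded variation on bounded intervals. In both cases (6) follows. ∎

We can now prove the last claim of Remark 1, by an argument of Eneström–Kakeya type. Suppose that $\lambda_1,\lambda_2>0$ and $u_3<u_2<u_1$, and put $s_*=(\log\rho)'(u_2)$.

If $\operatorname{Re}s\le s_*$, the integrand of $M_1-M_2$ has strictly increasing modulus on $[u_2,u_1]$. If $\operatorname{Re}s\ge s_*$, the integrand of $M_2-M_3$ has strictly decreasing modulus on its supporting interval, for either sign of $\lambda_3$. The Fourier transform of a positive, strictly monotone, integrable function on a bounded interval has no real zero. So the two differences never vanish together.

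### A.2 Changes of Location

**Lemma 2.** *Let $a<a'<b$ be the three locations, and assume (B2).*

*(a) There are real distributions $\beta_{jl}$ supported in $[-\varepsilon,0]$ such that*
$$
w\,e^{i\mu_jt}=it\sum_le^{i\mu_lt}\hat\beta_{jl}(w).
$$

*(b) If $a<0<b$, there is a source $R$ supported in $[1-\varepsilon,1]$ with $\langle R\rangle=e^{-w}$ and $\|R\|_{\kappa_0,0}<\infty$ for some $\kappa_0\in(0,1]$.*

*Proof.* By the Paley–Wiener–Schwartz theorem, an entire function bounded by a polynomial times $e^{\varepsilon(\operatorname{Re}w)_+}$ is the transform of a distribution supported in $[-\varepsilon,0]$.

Put $L=b-a$, $L'=a'-a$, $t_n=n\pi/L$ and $w_n=t_n^2/2$. The function $S(w)=\sin(Lt)/t$ is entire in $w$. Its zeros are the $w_n$ with $n\ge1$, and $|S'(w_n)|=L/t_n^2$.

Take a nonzero function $\psi\ge0$ of Gevrey class $3/2$, supported in $[-\varepsilon,-\varepsilon/2]$. Then
$$
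|\hat\psi(w)|\le Ce^{\varepsilon(\operatorname{Re}w)_+-c|w|^{2/3}},\qquad \hat\psi(w_n)\ge ce^{\varepsilon w_n/2}.
$$
Define
$$
W(w)=\hat\psi(w)\sum_{n\ge1}\frac{t_n}{\sin(L't_n)\,\hat\psi(w_n)\,S'(w_n)}\cdot\frac{S(w)}{w-w_n}.
$$
The coefficients are absolutely summable by (B2), and $|S(w)/(w-w_n)|\le Ce^{L|t|}$ uniformly in $n$. So $W$ satisfies the same upper bound as $\hat\psi$, with new constants. The same is true of its product with any even entire function of exponential type in $t$.

Since $W\sin(L't)/t$ equals $1$ at every $w_n$, there is an entire function $H$ with
$$
1=H\,\frac{\sin Lt}{t}+W\,\frac{\sin L't}{t}.\tag{7}
$$
Outside small discs of fixed radius about the $w_n$, we have $|S(w)|\ge c(1+|w|)^{-1}e^{L|\operatorname{Im}t|}$. Using the maximum principle inside the discs, we obtain
$$
|H(w)|\le C(1+|w|)\,e^{\varepsilon(\operatorname{Re}w)_+-L|\operatorname{Im}t|}.
$$

(a) Multiply (7) by $w\,e^{ixt}$ with $x=\mu_j$. Then use the identity
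$$
e^{ixt}\sin Lt=i\{e^{iat}\cos((b-x)t)-e^{ibt}\cos((x-a)t)\}
$$
and its analogue with $a'$ in place of $b$. The coefficient of $it\,e^{i\mu_lt}$ is a real combination of functions $H\cos yt$ with $|y|\le L$ and functions $W\cos yt$. Each satisfies the Paley–Wiener–Schwartz bound.

(b) Insert $\sin Lt=e^{iat}\sin bt-e^{ibt}\sin at$, and its analogue for $L'$, into (7). This gives $1=\sum_je^{i\mu_jt}F_j(w)$, where each $F_j$ satisfies the Paley–Wiener–Schwartz bound. Since $|a|,|b|<L$, we also have $F_j=O(e^{-c|w|^{1/2}})$ on the imaginary axis.

Thus $e^{-w}F_j=\hat f_j$, with $f_j$ supported in $[1-\varepsilon,1]$. Fourier inversion gives $|f_j^{(m)}|\le Cc^{-2m}(2m+1)!$. Take $R=(f_j,0)_{j\le3}$ and $\kappa_0<\min(c,1)$. ∎

### A.3 Orders of Operators

Say that a linear operator $T$ has *order* $d$ if, for every $r$, there is a constant $C$ with
$$
\|Tf\|_{\kappa-\eta,\,r-d}\le C\eta^{-C}\|f\|_{\kappa,r}\qquad(\kappa_0/2\le\kappa-\eta<\kappa\le\kappa_0)
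$$
for all $f\in C_c^\infty$ with $\tau(f)\ge1/2$. Say that it has order $d$ *at large scales* if this holds under the further condition $\eta^2\tau(f)\ge C_0$, where $C_0$ does not depend on $r$.

All operators below enlarge supports by at most a bounded factor at each end, and all intermediate functions satisfy $\tau\ge1/2$. Hence an operator of order $d$ has every larger order. Orders add under composition, as one sees by dividing $\eta$ into equal parts.

**Lemma 3.**

*(a) Multiplication by $v^d$ has order $d$, and $\partial_v$ has order $-1$. Mellin operators have order $0$. So does ordinary convolution with a distribution supported in $[-\varepsilon,0]$.*

*(b) Let $D(f,g)=(-2(\sqrt v\,g)',\,f/\sqrt v)$, which has order $-1/2$. For each real $x$ there is, at large scales, an operator $E_x$ that does not enlarge supports and satisfies $e^{ixt}[f,g]=[E_x(f,g)]$. The operator $E_x-I-xD$ has order $-1$ at large scales.*

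*Proof.* (a) For $v^d$, use Leibniz's rule, the bound $|(v^d)^{(j)}|\le C^jj!\,v^{d-j}$, and $\binom mj\le\binom{2m}{2j}$. The operator norm is then at most $\sum_j(C\kappa^2)^jj!/(2j)!$. For $\partial_v$, use $(2m+2)^2(1-\eta/\kappa)^{2m}\le C\eta^{-2}$.

Dilations satisfy $\|f(c\,\cdot)\|_{\kappa,r}=c^{-r}\|f\|_{\kappa,r}$. A compactly supported distribution is a finite sum of derivatives of compactly supported measures. Since $v\partial_v$ has order $0$, so does every Mellin operator.

If $\beta$ is supported in $[-\varepsilon,0]$, then for some $n$,
$$
|(\beta*f)^{(m)}(v)|\le C\max_{l\le n}\ \sup_{0\le s\le\varepsilon}|f^{(m+l)}(v+s)|.
$$
The claim follows because $v^m\le(v+s)^m$, while $v^r$ and $(v+s)^r$ are comparable on the support.

(b) Multiplying a transform by $t^2$ corresponds to applying $2\partial_v$. Thus $\cos xt$ and $\sin(xt)/t$ correspond to
$$
\mathsf C=\sum_{n\ge0}\frac{(-2x^2\partial_v)^n}{(2n)!},\qquad \mathsf S=x\sum_{n\ge0}\frac{(-2x^2\partial_v)^n}{(2n+1)!},
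$$
and we put
$$
E_x(f,g)=\big(\mathsf Cf-2\partial_v\mathsf S(\sqrt v\,g),\ \ v^{-1/2}\{\mathsf Sf+\mathsf C(\sqrt v\,g)\}\big).
$$
The binomial theorem gives $\binom{2m+2n}{2n}(\kappa-\eta)^{2m}\eta^{2n}\le\kappa^{2m+2n}$. Therefore
$$
\frac{(\kappa-\eta)^{2m}v^{r+1+m}}{(2m)!}\cdot\frac{(2x^2)^n|f^{(m+n)}(v)|}{(2n)!}\le v\Big(\frac{2x^2}{\eta^2v}\Big)^n\|f\|_{\kappa,r}.
$$
If $\eta^2\tau(f)\ge4x^2$, the sum over $n\ge1$ is at most $4x^2\eta^{-2}\|f\|_{\kappa,r}$ on the support of $f$. So both series converge uniformly, and $\mathsf C-I$ and $\mathsf S-xI$ have order $-1$ at large scales. The claim now follows from (a). ∎

### A.4 The Lifting Step

Let $\tau(R)\ge V\ge1-\varepsilon$. Take $Q=1/q_3$, and let $Z$ and $Z_j$ be $Q$-inverses of $v\partial_v+1$ and $K_j$. Define
$$
f_j^*=f_j-(vZf_j)',\qquad g_l^*=g_l+v^{-1/2}\sum_j\beta_{jl}*(vZf_j).
$$
By Lemma 2(a), $\langle R\rangle=\sum_je^{i\mu_jt}[f_j^*,g_j^*]$. Also $\tau(f_j^*)\ge V/q_3$ and $\tau(g_j^*)\ge V-\varepsilon$. Now put
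$$
h_j=Z_jg_j^*,\qquad R'=(f_j^*-h_j,\ g_j^*-K_jh_j)_{j\le3}.
$$
Then (5) holds. Both $\mathbf h$ and $R'$ depend on $R$ with order $1/2$, and both have $\tau\ge(V-\varepsilon)/q_3$.

### A.5 The Contraction Step

All orders in this subsection are at large scales. A source $R$ is converted to the pair $(f,g)=\sum_jE_{\mu_j}(f_j,g_j)$, which satisfies $[f,g]=\langle R\rangle$. A pair is converted back by placing $E_{-\mu_1}(f,g)$ in the first position of a source. Both conversions have order $0$ and do not enlarge supports, so we work with pairs.

We have $\mathcal L\mathbf h=[\Lambda\mathbf h]$, where $\Lambda\mathbf h=\sum_jE_{\mu_j}(h_j,K_jh_j)$. Put
$$
\Lambda_0\mathbf h=\sum_j(h_j,K_jh_j),\qquad \Lambda_1\mathbf h=D\sum_j\mu_j(h_j,K_jh_j).
$$
By Lemma 3, $\Lambda-\Lambda_0$ has order $-1/2$ and $\Lambda-\Lambda_0-\Lambda_1$ has order $-1$.

*A right inverse of $\Lambda_0$.* Let $Z$ be a $Q$-inverse of $K_1-K_3$, which has edge $q_1$. Given $(f,g)$, put $\bar g=g-K_3f$ and $e=\bar g-(K_1-K_3)Z\bar g$. Define $Y(f,g)=(h_1,h_2,h_3)$ by
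$$
h_1=Z\bar g+X_1e,\qquad h_2=X_2e,\qquad h_3=f-h_1-h_2.
$$
Then $Y$ has order $0$, and $\Lambda_0Y=I$ by Lemma 1(b). Choose $Q$ large enough to offset the supports of the kernels of $X_1$ and $X_2$. Then
$$
\tau(Y(f,g))\ge\min\{\tau(f),\ \tau(g)/q_1\}.\tag{8}
$$

*Keeping the support.* The operator $Y$ alone would not suffice, because $K_jh_j$ could extend below $\tau(f)$. We first remove the lowest part of $f$, using
$$
Nu=\big((K_2-K_3)u,\ (K_3-K_1)u,\ (K_1-K_2)u\big).
$$
Since the $K_j$ commute, $\Lambda_0N=0$. The first entry of $\Lambda_1Nu$ is $v^{-1/2}Tu$, where
$$
T=-(2v\partial_v+1)\{(\mu_1-\mu_2)K_1K_2+(\mu_2-\mu_3)K_2K_3+(\mu_3-\mu_1)K_3K_1\}.
$$
Because $\mu_1\ne\mu_2$ and $q_1q_2<q_1q_3<q_2q_3$, the operator $T$ has edge $q_1q_2$. Let $Z_T$ be a $(1/q_1)$-inverse of $T$. For $\tau(f,g)\ge V$, set
$$
u=Z_T(\sqrt v\,f),\qquad (f^*,g^*)=(f,g)-\Lambda_1Nu,\qquad \mathbf h=Nu+Y(f^*,g^*).
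$$
Here $u$ has order $1/2$ and $(f^*,g^*)$ has order $0$.

From $\tau(u)\ge V/(q_1q_2)$ we get $\tau((Nu)_j)\ge V/q_j$ for each $j$, and hence $\tau(g^*)\ge V$. The choice of $Z_T$ gives $\tau(f^*)\ge V/q_1$. By (8), $\tau(h_j)\ge V/q_j$, and so $\tau(\Lambda\mathbf h)\ge V$. The new residual is
$$
(f,g)-\Lambda\mathbf h=-(\Lambda-\Lambda_0-\Lambda_1)Nu-(\Lambda-\Lambda_0)Y(f^*,g^*).
$$
Thus (5) holds with $\mathbf h$ of order $1/2$ and $R'$ of order $-1/2$, and both have $\tau\ge V$.

### A.6 Convergence

Put
$$
\gamma=\frac{1-2\varepsilon}{(1-\varepsilon)q_3}>1,\qquad V_n=(1-\varepsilon)\gamma^n,\qquad \eta_n=\frac{\kappa_0}{4(n+1)^2},\qquad \kappa_{n+1}=\kappa_n-\eta_n.
$$
Then $\kappa_n>\kappa_0/2$ and $\eta_n^2V_n\to\infty$. A lifting step multiplies $\tau$ by at least $\gamma$.

One lifting followed by two contractions gives, at large scales, a total correction of order $1$ and a residual of order $-1/2$. Choose $n_0$ so that $\eta_n^2V_n$ exceeds the constant $C_0$ of this composite for all $n\ge n_0$.

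Start from $R_0=R$. At stage $n$, apply a lifting step if $n<n_0$ and the composite otherwise. This produces $\mathbf h_n$ and $R_{n+1}$, with $\tau(R_n)\ge V_n$ throughout. For every $r$ and all $n\ge n_0$,
$$
\|R_{n+1}\|_{\kappa_{n+1},r}\le V_{n+1}^{-1/2}\|R_{n+1}\|_{\kappa_{n+1},r+1/2}\le C\eta_n^{-C}V_{n+1}^{-1/2}\|R_n\|_{\kappa_n,r}.
$$
The factor on the right tends to zero, so these norms decay faster than any geometric sequence. In particular, $\langle R_n\rangle\to0$ for each real $t$.

Moreover, $\sup_vv^r|\mathbf h_n|\le C\eta_n^{-C}\|R_n\|_{\kappa_n,r+1}$. So $\mathbf h=\sum_n\mathbf h_n$ converges uniformly and in $L^1$, and satisfies the stated bound. Summing (5) gives $\mathcal L\mathbf h=\langle R\rangle$. The support bound holds after the first lifting, and no later step lowers $\tau$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Sufficiency

Take three active components whose locations include both signs. Choose $\varepsilon\le1/8$ with $(1-2\varepsilon)/q_3>\max(1,\ell^2)$. Apply Proposition 1 to the source of Lemma 2(b). This gives $\mathcal L\mathbf h=e^{-w}$, with $\tau(\mathbf h)\ge\ell^2$ and $\mathbf h=O(v^{-r})$ for every $r$. By (2), this is (4).

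### B.2 Two Locations

All measures $\beta$ below satisfy $\int e^{-v}\,d|\beta|<\infty$, so $\hat\beta(w)=O(e^{-\tau(\beta)w})$ as $w\to+\infty$. If $\beta\ne0$ has constant sign near $\tau(\beta)$, then $\hat\beta$ eventually has that sign and has modulus $e^{-\tau(\beta)w+o(w)}$.

**Lemma 4.** *If $L>0$ and $\hat\beta(w)\sin Lt=O(e^{-mw})$ as $w\to+\infty$, then $\tau(\beta)\ge m$.*

*Proof.* Let $F$ be bounded and continuous on $\operatorname{Re}w\ge1$, and analytic inside. If $e^{mw}F$ is bounded on one interior ray from $1$, then it is bounded on the half-plane. This is the Phragmén–Lindelöf principle, applied in the two sectors that the ray forms.

Apply this to $F=\hat\beta(w)e^{-Lt}\sin Lt$, with $t=\sqrt{2w}$, and to the real ray. It follows that $e^{m'w}\hat\beta$ is bounded on $1+e^{i\pi/4}\mathbb R_+$ for every $m'<m$. A second application shows that $e^{m'w}\hat\beta$ is bounded on the half-plane. The Paley–Wiener theorem gives $\tau(\beta)\ge m'$. ∎

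Call a pair $(\nu,\xi)$ of finite signed measures *tame* if $\nu=0$, or $\tau(\xi)<\tau(\nu)$, or $\nu$ has constant sign near $\tau(\nu)$. By Lemma 1(a), the pair $(\nu,K_\lambda\nu)$ is tame whenever $\lambda\ne0$ and $\tau(\nu)>0$.

**Lemma 5.** *Let $x<0<y$ and $c\in\mathbb R$, and suppose that*
$$
ce^{-w}=e^{ixt}[\nu_x,\xi_x]+e^{iyt}[\nu_y,\xi_y].
$$
*If each pair is tame or has $\xi=0$, then $c=0$ and all four measures vanish.*

*Proof.* Put $L=y-x$, and write $[\nu,\xi]=A+iB$ for real $t$. Multiplying by $e^{-ixt}$ or $e^{-iyt}$ and taking real parts gives
$$
ce^{-w}\cos xt=A_x+A_y\cos Lt-B_y\sin Lt,\tag{9}
$$
$$
ce^{-w}\cos yt=A_y+A_x\cos Lt+B_x\sin Lt.\tag{10}
$$
Let $\omega=1$ if $c\ne0$, and $\omega=\infty$ otherwise. Suppose that $m=\min\{\omega,\tau(\nu_x),\tau(\nu_y)\}$ is finite. Lemma 4 gives $\tau(\xi_x),\tau(\xi_y)\ge m$. So in a tame pair with $\tau(\nu)=m$, the measure $\nu$ has constant sign near $m$. We rule out three cases.

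*Case 1: $m=\omega=1$.* The functions $e^wA_x$ and $e^wA_y$ converge as $w\to\infty$. Evaluating (9) at $t=2n\pi/L$ shows that $\cos(2n\pi x/L)$ converges. This is false, because $0<|x|/L<1$.

*Case 2: $m<\omega$ and both pairs are tame.* At $t=n\pi/L$, the right side of (9) is $A_x+(-1)^nA_y$. For one parity of $n$ there is no cancellation, and the modulus is $e^{-mw+o(w)}$. The left side is exponentially smaller.

*Case 3: $m<\omega$ and, say, $\xi_x=0$.* We first show that $\tau(\nu_y)>m$. If the pair at $y$ is tame, this follows from (10) at the zeros of $\cos Lt$. If $\xi_y=0$, the imaginary part corresponding to (9) reads $-ce^{-w}\sin xt=A_y\sin Lt$, and Lemma 4 applies. Now (10) gives $A_x\sin2Lt=O(e^{-m'w})$ for some $m'>m$. So $\tau(\nu_x)>m$ as well, which contradicts the definition of $m$.

Hence $c=0$ and $\nu_x=\nu_y=0$. Equations (9) and (10) then give $\xi_x=\xi_y=0$. ∎

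### B.3 Necessity

Assume (4), that is,
$$
e^{-w}=\sum_je^{i\mu_jt}[\nu_j,K_j\nu_j].\tag{11}
$$

*The active locations include both signs.* Suppose not. After reflecting $z$, we may assume that every active location is positive. Dawson's function $e^{-z^2/2}\int_0^ze^{x^2/2}dx$ is odd and is bounded on $|\arg z|\le\pi/4$. Hence (1) is bounded by $Ce^{-qv\operatorname{Re}w}$ on $|\arg t|\le\pi/4$. So (11) extends to this closed sector by analytic continuation and continuity.

For $w$ in the first quadrant, let $F(w)$ be $e^w$ times the sum of the inactive terms. These terms have $q_j\ell^2>1$. Thus $|F|\le Ce^{C|w|^{1/2}}$, and $F\to0$ along the real axis. Along the imaginary axis, each active term is $O(e^{-\mu_j|w|^{1/2}})$, so (11) gives $F\to1$.

By the Phragmén–Lindelöf principle, $F$ is bounded in the quadrant. Lindelöf's theorem states that a bounded analytic function in a sector, continuous up to the edges, cannot have different limits along the two edges. This is a contradiction.

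*At least three components are active.* Otherwise exactly two are active, at locations $x<0<y$. If $\ell\le1$, every component is active, so $k=2$ and Lemma 5 contradicts (11).

If $\ell>1$, all the $\hat\nu_j$ and all inactive terms are $o(e^{-w})$ on the real axis. Multiply (11) by $e^{w-ixt}$ and take real parts at $t=2n\pi/(y-x)$. The remaining terms are purely imaginary there, so $\cos\{2n\pi x/(y-x)\}\to0$. This is incompatible with $\cos2\theta=2\cos^2\theta-1$. ∎

## Appendix C: Proof of Theorem 2

**Lemma 6.** *Consider a nonempty finite sum of terms $c_jt^{e_j}e^{ix_jt}\hat\beta_j(w)$, where $c_j\in\mathbb C\setminus\{0\}$, $e_j\in\{0,1\}$, $x_j\in\mathbb R$ and $\beta_j\ne0$. Let $m=\min_j\tau(\beta_j)$. Suppose that the terms with $\tau(\beta_j)=m$ have distinct frequencies $x_j$, and that their measures have constant sign near $m$. Then the sum does not vanish identically for large real $t$.*

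*Proof.* If it did, it would vanish at $t=s+iy$ for each fixed $y$ and all large $s$, by analytic continuation. Multiplying by $e^{mw}$, we may take $m=0$. Up to an error $O(e^{-cs^2})$, we may keep only the terms with $\tau(\beta_j)=0$ and assume that their measures are positive.

Let $U_j$ have the tilted law $e^{-vw}\beta_j(dv)/\hat\beta_j(w)$, where $w=s^2/2$. Its mean $a_j(w)$ decreases to zero, and its variance is $-a_j'(w)$. The sum of the variances is therefore integrable in $w$ near infinity. So there is a sequence $s\to\infty$ along which $\operatorname{Var}(sU_j)\to0$ for all $j$. In addition,
$$
\log\mathbb E\,e^{y^2U_j/2}=\int_{w-y^2/2}^wa_j(u)\,du\to0.
$$
Along this sequence, for every fixed $y$,
$$
\frac{|\hat\beta_j((s+iy)^2/2)|}{\hat\beta_j(s^2/2)}=\big|\mathbb E\,e^{-isyU_j+y^2U_j/2}\big|\to1.
$$

Let $b_j=|c_j|s^{e_j}\hat\beta_j(s^2/2)$. Pass to a subsequence along which $b_j/\max_lb_l\to r_j$, so that $\max_jr_j=1$. The modulus of the $j$th term, divided by $\max_lb_l$, tends to $r_je^{-x_jy}$. As the $x_j$ are distinct, we can choose $y$ so that one of these limits exceeds the sum of the others. Since $\max_lb_l=e^{-o(s^2)}$, the sum cannot vanish. ∎

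Take two representations of $p$, and mark the second with tildes. Put $P_j=\pi_jG_j$ and $c=\tilde\pi_0-\pi_0$. Then
$$
ce^{-w}=\sum_{j=1}^2\big(e^{i\mu_jt}[P_j,K_jP_j]-e^{i\tilde\mu_jt}[\tilde P_j,\tilde K_j\tilde P_j]\big).\tag{12}
$$
Each bracket has a *leading term*, given by its second entry if the skewness is nonzero and by its first entry otherwise. The leading measure has constant sign. The other measure has strictly larger $\tau$.

Let $(\nu_j,\xi_j)=(P_j-\tilde P_j,\ K_jP_j-\tilde K_j\tilde P_j)$. This pair is tame or has $\xi_j=0$, as the following cases show.

- If $\lambda_j=\tilde\lambda_j$, then $\xi_j=K_j\nu_j$.
- If $\tau(P_j)\ne\tau(\tilde P_j)$, then $\nu_j$ has constant sign near $\tau(\nu_j)$.
- Otherwise the sign constraints give $q_j\ne\tilde q_j$, and $\tau(\xi_j)=\min(q_j,\tilde q_j)\,\tau(P_j)<\tau(\nu_j)$.

Suppose that $\mu_j\ne\tilde\mu_j$ for both $j$. Then the four locations in (12) are distinct and nonzero, which contradicts Lemma 6.

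Suppose next that exactly one location is shared. After a reflection, we may assume that $\mu_1=\tilde\mu_1=x$. Multiply (12) by $e^{-ixt}$. In both the real and the imaginary part, the null term and the two unshared leading terms have frequencies $\pm x$, $\pm(\mu_2-x)$ and $\pm(\tilde\mu_2-x)$. These are distinct and nonzero. Let $m$ be the least $\tau$ among these terms, omitting the null term if $c=0$.

If $\xi_1=0$, the imaginary part contradicts Lemma 6. Otherwise the pair $(\nu_1,\xi_1)$ is tame, and the imaginary part together with Lemma 4 gives $\tau(\xi_1)\ge m$. Hence either $\tau(\nu_1)>m$, or $\nu_1$ has constant sign near $\tau(\nu_1)$. The real part, in which $\nu_1$ has frequency zero, then contradicts Lemma 6.

Both locations are therefore shared. Lemma 5 gives $c=0$, $P_j=\tilde P_j$ and $K_jP_j=\tilde K_jP_j$. The total mass of $K_jP_j$ is $\sqrt{2/\pi}\,\alpha_j\pi_j$, so $\lambda_j=\tilde\lambda_j$. ∎

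## Appendix D: Proof of Theorem 3

We use the notation of Appendix A.5. Let
$$
(c_1,c_2,c_3)=\sqrt{2/\pi}\,(\alpha_2-\alpha_3,\ \alpha_3-\alpha_1,\ \alpha_1-\alpha_2).
$$
These numbers are nonzero. The one indexed by the middle skewness has the opposite sign to the other two.

Let $\psi$ be a compactly supported probability density of Gevrey class $3/2$, and put $u(v)=(Av)^{-1}\psi(A^{-1}\log v)$. As $A\to\infty$, the images of $u$ under dilations by factors in $[q_1,1]$ become uniformly close to $u$ in $L^1$. Given $\epsilon'>0$, we may therefore fix $A$ so that $\|(Nu)_l-c_lu\|_{L^1}<\epsilon'$ for each $l$. The same inequality holds for $u_V(v)=V^{-1}u(v/V)$, and $\|u_V\|_{1,1/2}=O(V^{-1/2})$.

At large scales, both $\Lambda N$ and $I-\Lambda Y$ have order $-1/2$. For large $V$, put $\mathbf h^V=(I-Y\Lambda)^4Nu_V$. Then
$$
\mathbf h^V-Nu_V=-\sum_{n=0}^3Y(I-\Lambda Y)^n\Lambda Nu_V,\qquad \Lambda\mathbf h^V=(I-\Lambda Y)^4\Lambda Nu_V.
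$$
These expressions depend on $u_V$ with orders $-1/2$ and $-5/2$, and are supported in an interval $[V/C,CV]$. Hence the first is $O(V^{-1/2})$ in $L^1$. The second corresponds to a source $R$ with $\|R\|_{1/2,3}=O(V^{-1/2})$.

Proposition 1, with $\kappa_0=1/2$ and $r=2$, gives $\mathbf h$ with $\mathcal L\mathbf h=\mathcal L\mathbf h^V$ and $\|\mathbf h\|_{L^1}=O(V^{-1/2})$. For large $V$, the densities $\nu_l=h_l^V-h_l$ are therefore supported in $[\ell^2,\infty)$ and satisfy
$$
\sum_lf_{\rm SNSM}(\cdot;\mu_l,\lambda_l,\nu_l)=0,\qquad \|\nu_l-c_lu_V\|_{L^1}<2\epsilon'.
$$
The positive parts and the negative parts of the $\nu_l$ thus define the same mixture, with the same total mass. As $\epsilon'\to0$, the share of the middle component tends to one in one representation and to zero in the other. Scaling both to mass $1-\pi_0$ and adding $\pi_0\phi$ completes the proof. ∎
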